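\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}
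\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\EAE}{\mathsf{EAE}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\MCE}{\mathsf{MCE}}
\newcommand{\HCE}{\mathsf{HCE}}
\newcommand{\Omni}{\mathsf{OE}}
\newcommand{\Blind}{\mathsf{OE}^{\circ}}
\newcommand{\LOI}{\mathsf{OI}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Omniprediction and Multicalibration:\\ An Equivalence under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

An omnipredictor \cite{omni} allows a decision maker, whatever her loss, to treat predictions as true probabilities and still match a benchmark class. Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala \cite{source} recently showed that this guarantee implies no multigroup fairness, and that an omnipredictor can even have the wrong mean. The stronger notion of loss outcome indistinguishability (loss OI) does imply such fairness. In their setting the decision maker handles one individual at a time. Often, however, a loss depends jointly on the outcomes and group memberships of a batch of $n$ individuals. This leads to our question:
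\begin{center}
{\em Which predictors remain omnipredictors when a decision involves many individuals?}
\end{center}

We prove that they are exactly the multicalibrated ones. No swap regret is involved: multicalibration is already needed to compete with one fixed action.
\begin{itemize}
\item \textbf{Omniprediction for batches is multicalibration.} For every predictor, the batch size at which omniprediction breaks down is the reciprocal of its multicalibration error, measured on the squared Hellinger scale, up to a logarithmic factor. The logarithm cannot be removed.

\item \textbf{Omniprediction for batches is loss OI.} Omniprediction with error $1/2$ on $mn$ individuals implies loss OI with error $16/\sqrt m$ on $n$ individuals. At constant error, the two notions therefore agree up to a constant factor in the batch size.

\item \textbf{Tight rates.} The largest multicalibration error of an $\eps$-omnipredictor for $n$ individuals is $\Theta(\sqrt{\eps/n})$ for $n^{-1/2}\le\eps\le 1/2$. It is $\Theta(n^{-3/4}\log^{-1/4}n)$ when $\eps$ is any smaller power of $n$, and $\Theta(1/n)$ when $\eps=0$. The same rates hold for accuracy in expectation.
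\end{itemize}
If losses cannot see group membership, then what batches add to omniprediction is exactly calibration.

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

Let $(\x,\y)$ be drawn from a distribution $\mD$ on $\X\times\zo$, and let $p:\X\to[0,1]$ be a predictor of the label. A decision maker who trusts $p$ takes the action that would minimize her expected loss if $\y$ were $\Ber(p(\x))$. The predictor is an \emph{omnipredictor} \cite{omni} if, for every loss in a given family, she then does as well as any hypothesis in a class $\mC$.

The first omnipredictors were built from \emph{multicalibration} \cite{hkrr}, which asks $p$ to be calibrated on every group in $\mC$. Many later constructions \cite{lossOI,OKK25,DHIPT25} pass through \emph{loss OI}, which asks that the decision maker's regret be nearly the same under real labels as under labels simulated from $p$. Whether loss minimization needs any of this has been a central conceptual question in the area. Gopalan, Kim and Reingold \cite{swap} proved that multicalibration is necessary for \emph{swap} omniprediction, in which the benchmark may change with the prediction, and they asked about the standard notion. The work of \cite{source} gave a negative answer. Moving each prediction toward the truth preserves omniprediction, and doing so only for positive examples destroys accuracy in expectation. The same work showed that loss OI does require forms of calibration and multiaccuracy.

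That counterexample relies on each decision concerning a single individual. Predictions are seldom used only in this way. A hospital sets its staffing from the risk scores of a whole ward, a lender worries about simultaneous defaults in a portfolio, and an admissions office cares how outcomes are spread across groups. Such losses are not sums over individuals. Multicalibration covers them, because indistinguishability is preserved when independent individuals are put together. It is not clear that anything so strong is needed, since an informative predictor has a margin over its benchmark which might absorb its errors.

\begin{center}
{\em Is multigroup fairness necessary for omniprediction to hold for many individuals at once?}
\end{center}

\subsection{Results Overview}

We answer yes, and we determine how much fairness is needed.

In our model, $n$ individuals are drawn independently from $\mD$. The decision maker sees their predictions $p(\x_1),\dots,p(\x_n)$ and their group labels $c(\x_1),\dots,c(\x_n)$, for some $c\in\mC$. Her loss is an arbitrary $[0,1]$-valued function of the group labels, the $n$ outcomes and her action. She acts optimally for the belief that the outcomes are independent with means $p(\x_j)$. The benchmark is any rule that uses the group labels alone. We write $\Omni_n(p)$ for her worst regret over all such problems, and $\LOI_n(p)$ for the corresponding loss OI error. Section~\ref{sec:prelim} has the formal definitions.

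\paragraph{Omniprediction for batches is multicalibration (Section~\ref{sec:mc}).}
For $c\in\mC$, let $\bb=\E[\y\mid c(\x),p(\x)]-p(\x)$ be the bias of the prediction. We measure multicalibration error on the usual $\ell_1$ scale and on the squared Hellinger scale:
\begin{equation}\label{eq:errors}
\MCE(p)=\sup_{c\in\mC}\E|\bb|,\qquad
\HCE(p)=\sup_{c\in\mC}\E\left[\frac{\bb^2}{p(\x)(1-p(\x))+|\bb|}\right].
\end{equation}
They satisfy $\MCE(p)^2\le\HCE(p)\le\MCE(p)$.

\begin{theorem}\label{thm:mc}
For every distribution $\mD$, class $\mC$, predictor $p$ and $n\ge2$,
\[
1-\frac{500\ln n}{n\cdot\HCE(p)}\;\le\;\Omni_n(p)\;\le\;4\sqrt{n\cdot\HCE(p)}.
\]
The logarithm is necessary: for every $n\ge 2$ there is an instance with $\HCE(p)=\frac{\ln n}{84n}$ and $\Omni_n(p)\le n^{-1/4}$.
\end{theorem}

So there are only two possibilities. Either $p$ is multicalibrated and $\Omni_n(p)=0$ for every $n$, or $\Omni_n(p)$ tends to $1$, the worst possible value. With $\gamma=\HCE(p)$, the error first exceeds $1/2$ at a batch size between $\Omega(1/\gamma)$ and $O(\log(2/\gamma)/\gamma)$.

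A short argument shows why batches make a difference. Let $w(g,v)\in\{\pm1\}$ be the sign of the bias at group label $g$ and prediction $v$. Ask the decision maker for a report $a\in[0,1]^n$, and charge her
\[
\Big(\frac1n\sum_{j}w(g_j,a_j)(y_j-a_j)\Big)^2 .
\]
Under her belief, the variance of the inner average does not depend on $a$. Reporting the predictions is therefore optimal, and she expects to pay at most $1/(4n)$. She declines an outside option that costs $1/(4n)$, and then pays at least $(\E|\bb|)^2$ on average. Hence $\Omni_n(p)\ge\MCE(p)^2-1/(4n)$.

The difficulty in getting sharp bounds is that a loss function does not see the predictions. It sees only an action, chosen by someone who would like to evade any test placed inside the loss. She can be paid to reveal the predictions, but the payment reduces her regret. Theorem~\ref{thm:mc} is proved in three steps.
\begin{enumerate}
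\item We compare each outcome with a label simulated from the report. This gives random signs which are uniform, in the decision maker's view, when she reports truthfully.
\item We charge her when a two-sided test rejects these signs. For a test that is symmetric under negation, misreporting can lower the rejection probability only by a second-order amount. A polynomially small squared-error term then makes the truthful report exactly optimal.
\item Under the real distribution the test rejects with high probability, so she loses to the outside option that she declined.
\end{enumerate}

\paragraph{Omniprediction for batches is loss OI (Section~\ref{sec:oi}).}
The two notions separated in \cite{source} turn out to be equivalent, with no logarithmic loss.

\begin{theorem}\label{thm:oi}
For every $\mD,\mC,p$ and all $m,n\ge1$,
\[
\Omni_n(p)\le\LOI_n(p)\qquad\text{and}\qquad\Omni_{mn}(p)\ge1-\frac{128}{m\cdot\LOI_n(p)^2}.
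\]
In particular, $\Omni_{mn}(p)\le1/2$ implies $\LOI_n(p)\le16/\sqrt m$.
\end{theorem}

Loss OI can fail because the decision maker does \emph{better} than she expects. Repeating her problem and averaging the losses does not turn such a failure into regret. We use instead a proper scoring rule with \emph{complex} values. Its modulus rewards truthfulness, and its argument records the gap between belief and reality. When $m$ such scores are multiplied, the arguments add up to $\pm\pi$. The decision maker then expects a payoff near $+1$ and receives one near $-1$, whatever the sign of the gap.

\paragraph{Tight rates (Section~\ref{sec:rates}).}
Let $\Delta_n(\eps)$ be the supremum of $\MCE(p)$ over all $\mD,\mC,p$ with $\Omni_n(p)\le\eps$. The construction of \cite{source} shows that $\Delta_1(0)\ge1/4$. We find three different rates of decay in $n$.

\begin{theorem}\label{thm:rates}
The following bounds hold.
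\begin{enumerate}
\item For $n^{-1/2}\le\eps\le1/2$, we have $\Delta_n(\eps)=\Theta(\sqrt{\eps/n})$.
\item For each fixed $\alpha>1/2$, we have $\Delta_n(n^{-\alpha})=\Theta_\alpha(n^{-3/4}\log^{-1/4}n)$ as $n\to\infty$.
\item We have $\frac1{12n}\le\Delta_n(0)\le\frac{100}{n}$.
\end{enumerate}
Each lower bound holds already for the expected accuracy error $\EAE(p)=|\E[\y]-\E[p(\x)]|$.
\end{theorem}

The exponent $3/4$ has a simple origin. A calibration error $\delta$ can make the decision maker overestimate her payoff by about $n\delta^2$. The payment that elicits the predictions varies by about $n^{-1/2}$ from batch to batch, and she profits from this variation by opting out of the bad batches. The two effects balance at $\delta=n^{-3/4}$. The matching examples lie between the constant $1/2$ and the Bayes optimal predictor, as in \cite{source}. Their analysis is different, because the pointwise argument of that work applies only to a single individual.

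\paragraph{Blind losses require calibration and nothing more (Section~\ref{sec:blind}).}
Call a problem \emph{blind} if the group labels are used only by the benchmark, and let $\Blind_n(p)$ be the worst regret over blind problems. Then $\Blind_1$ is the standard omniprediction error for bounded losses.

\begin{theorem}\label{thm:blind}
If $\Blind_n(p)\le\eps$, then the calibration error satisfies $\ECE(p)\le\Delta_n(\eps)$. Conversely, $\Blind_n(p)\le n\cdot\Blind_1(p)+2n\cdot\ECE(p)$. There is a predictor that has $\Blind_n(p)=0$ for all $n$ and is not multiaccurate.
\end{theorem}

\paragraph{Summary.}
The table shows what perfect omniprediction requires of a predictor.
\begin{center}
\begin{tabular}{l|cc}
 & one individual & every batch size\\\hline
blind losses & not even $\EAE=0$ \cite{source} & calibration, but not multiaccuracy\\
losses that see groups & not even $\EAE=0$ (same example) & exactly multicalibration
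\end{tabular}
\end{center}
The authors of \cite{source} suggest that algorithms may lose efficiency by going through loss OI. For predictors meant to support all decisions about batches, loss OI and multicalibration cannot be bypassed: any algorithm that achieves omniprediction achieves them too. Our results concern the family of all bounded losses, and narrower families may require less. We also leave open the order of $\Delta_n(\eps)$ between the regimes of Theorem~\ref{thm:rates}, in particular when $\eps$ is superpolynomially but not exponentially small.

\subsection{Related Work}

The closest works are \cite{source} and \cite{swap}. The characterization of multicalibration in \cite{swap}, like the classical link between calibration and internal regret \cite{FV97}, uses a benchmark that reacts to the prediction. For benchmarks that do not, earlier results point the other way. Besides \cite{source}, the work of \cite{KLST23} shows that calibration is not necessary for all downstream agents to have low external regret, and \cite{GT25} shows that omniprediction needs fewer samples than multicalibration.

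Losses that depend on groups or features appear in \cite{HLRY23,DHIPT25}, where multicalibration or OI serves as a sufficient condition. Multiclass omniprediction is studied in \cite{HTY26,ROK26}. A batch can be viewed as one example with $2^n$ labels, but our predictor remains a scalar function of one individual, and we study its properties rather than its sample complexity. The upper bound in Theorem~\ref{thm:mc} is a routine indistinguishability argument in the style of \cite{OI,lossOI}. Multicalibration and Hellinger distance were used together in \cite{MPV25} to study product distributions.

Several of our ideas have precedents. The warm-up above rests on the additivity of variance, which \cite{HHW25} used to build a perfectly truthful calibration measure, following \cite{HQYZ24}. Side bets that are fair under an agent's own belief go back to Cr\'emer and McLean \cite{CM88}. Morris and Shin \cite{MS97} studied when information is valuable to an agent whose beliefs are not Bayesian. The converse in Theorem~\ref{thm:blind} uses the randomization criterion of Blackwell and Le~Cam \cite{Bla53,LeCam64}. Finally, Theorem~\ref{thm:oi} is analogous to Lindell's result that security under general composition implies a form of universal composability \cite{Lin03}, though the proofs are unrelated.

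\section{Preliminaries}\label{sec:prelim}

Random variables are written in bold, all functions are measurable, and $\iu=\sqrt{-1}$. The class $\mC$ is a nonempty set of functions $c:\X\to[-1,1]$, each with finite range. Indicators of groups are the main example. For $v\in[0,1]^n$, let $\Ber(v)$ be the product distribution on $\zo^n$ with mean $v$. We extend any function of $y\in\zo^n$ to $v\in[0,1]^n$ by taking its expectation under $\Ber(v)$, and we call the result its \emph{believed} value at $v$. A lower bound with zero in a denominator is read as vacuous.

\paragraph{Multigroup fairness notions.}
For $c\in\mC$, fix a version of the bias function
\[
b(g,v)=\E[\y\mid c(\x)=g,\ p(\x)=v]-v
\]
that is defined everywhere and has $v+b(g,v)\in[0,1]$. Let $\bb=b(c(\x),p(\x))$. The errors $\MCE$ and $\HCE$ are given by \eqref{eq:errors}, with $0/0=0$. The denominator there lies between $|\bb|$ and $1$, which gives $\MCE^2\le\HCE\le\MCE$. With $\ECE(p)=\E|\E[\y\mid p(\x)]-p(\x)|$, we have $\EAE\le\ECE\le\MCE$.

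The multicalibration error used in \cite{source} is $\sup_c\E|\E[c(\x)(\y-p(\x))\mid p(\x)]|$. It is always at most $\MCE(p)$. For a class of indicators closed under complement, it is at least $\MCE(p)/2$. A predictor is \emph{multiaccurate} if $\E[c(\x)(\y-p(\x))]=0$ for all $c\in\mC$.

\paragraph{Decisions about batches.}
Given independent draws $(\x_j,\y_j)\sim\mD$ for $j\in[n]$ and a function $c\in\mC$, put
\[
\bG=(c(\x_j))_{j},\qquad\bV=(p(\x_j))_j,\qquad\bY=(\y_j)_j .
\]
Given the features, the \emph{simulated} outcomes $\bY_p$ are drawn from $\Ber(\bV)$.

\begin{definition}
An \emph{$n$-fold decision problem} consists of a function $c\in\mC$, an action set $\mA$, a loss $\ell:[-1,1]^n\times\zo^n\times\mA\to[0,1]$, a benchmark $h:[-1,1]^n\to\mA$, and an optimal action function $k$ satisfying $k(g,v)\in\argmin_{t\in\mA}\ell(g,v,t)$ for all $g$ and all $v\in[0,1]^n$. Its \emph{regret} is
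\[
\E\big[\ell(\bG,\bY,k(\bG,\bV))-\ell(\bG,\bY,h(\bG))\big].
\]
Its \emph{simulated regret} is the same expression with $\bY_p$ in place of $\bY$. The problem is \emph{blind} if $\ell$ and $k$ do not depend on $g$.
\end{definition}

\begin{definition}
The \emph{omniprediction error} $\Omni_n(p)$ is the supremum of the regret over $n$-fold problems, and $\Blind_n(p)$ is the supremum over the blind ones. The \emph{loss OI error} $\LOI_n(p)$ is the supremum over $n$-fold problems of the absolute difference between the regret and the simulated regret.
\end{definition}

For $n=1$ and blind problems, these are the notions of \cite{omni,lossOI} for all $[0,1]$-valued losses and all post-processings of $\mC$. Clearly $0\le\Blind_n\le\Omni_n\le1$. All three errors are nondecreasing in $n$, since a problem may ignore an individual. The simulated regret is never positive, by the choice of $k$, so
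\begin{equation}\label{eq:oi-omni}
\Omni_n(p)\le\LOI_n(p).
\end{equation}

We sometimes specify a problem by a payoff to be maximized. If the losses or payoffs lie in an interval of length $L$, then by rescaling the regret is at most $L\cdot\Omni_n(p)$. In every lower bound on $\Omni_n$, the benchmark is a single action $\bot$ with constant loss, which we call the \emph{outside option}.

\section{Omniprediction and Multicalibration}\label{sec:mc}

This section proves Theorem~\ref{thm:mc}, which is the combination of Lemmas~\ref{lem:suff}, \ref{lem:nec} and~\ref{lem:log}. We begin with the easy direction.

\begin{lemma}\label{lem:suff}
$\Omni_n(p)\le\LOI_n(p)\le4\sqrt{n\cdot\HCE(p)}$.
\end{lemma}

\begin{proof}
Let $v$ and $q=v+b$ lie in $[0,1]$. Both $v+q$ and $2-v-q$ are at least $\max\{v(1-v),|b|\}$. So for $b\neq0$,
\[
(\sqrt q-\sqrt v)^2+(\sqrt{1-q}-\sqrt{1-v})^2\le\frac{b^2}{v+q}+\frac{b^2}{2-v-q}\le\frac{4b^2}{v(1-v)+|b|}.
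\]
Fix $c$. It follows that the real and simulated laws of one triple (group label, prediction, outcome) have Hellinger affinity $A\ge1-2\HCE(p)$. Affinities multiply over independent copies. Hence the total variation distance between $(\bG,\bV,\bY)$ and $(\bG,\bV,\bY_p)$ is at most $\sqrt{1-A^{2n}}\le2\sqrt{n\cdot\HCE(p)}$. The regret is the expectation of a $[-1,1]$-valued function of this triple, so the lemma follows from \eqref{eq:oi-omni}.
\end{proof}

For the converse we need tests that are hard to evade. The next lemma says that biasing uniform signs cannot make a symmetric event much less likely.

\begin{lemma}\label{lem:sym}
Let $F\subseteq\{\pm1\}^I$ satisfy $F=-F$, and let $\pi$ be its uniform measure. If independent signs have means $(\mu_j)_{j\in I}$, then they fall in $F$ with probability at least $\pi\cdot(1-\sum_j\mu_j^2)$.
\end{lemma}

\begin{proof}
For each $s\in\{\pm1\}^I$, the probabilities of $s$ and $-s$ have product $4^{-|I|}\prod_j(1-\mu_j^2)$. Their average is therefore at least $2^{-|I|}\prod_j\sqrt{1-\mu_j^2}\ge2^{-|I|}(1-\sum_j\mu_j^2)$. Now sum over $s\in F$.
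\end{proof}

\begin{lemma}\label{lem:nec}
For $n\ge2$, we have $\Omni_n(p)\ge1-500\ln n/(n\cdot\HCE(p))$.
\end{lemma}

\begin{proof}
Fix $c\in\mC$ and define
\[
w(g,v)=\frac{b(g,v)}{v(1-v)+|b(g,v)|}\in[-1,1],\qquad\gamma=\E[w(c(\x),p(\x))\,\bb]\le1 .
\]
Since $\HCE(p)$ is the supremum of $\gamma$ over $c$, it suffices to prove the bound with $\gamma$ in its place. We may assume $n\gamma\ge1$, as otherwise there is nothing to prove.

\emph{The problem.} An action is $\bot$ or a report $a\in[0,1]^n$. Given $g,y,a$, write $w_j=w(g_j,a_j)$ and draw independent variables $\bxi_j\in\{-1,0,1\}$ as follows. With probability $1/n$, the variable $\bxi_j$ is a uniform sign. Otherwise it is $y_j$ minus a sample from $\Ber(a_j)$. The \emph{alarm} is the event
\[
\Big(\sum_jw_j\bxi_j\Big)^2>8\ln n\cdot\sum_jw_j^2\bxi_j^2 .
\]
Let $\bI=\{j:\bxi_j\ne0\}$. Let $\pi(I)$ be the probability of the alarm for a vector of uniform signs on $I$ and zeros elsewhere. Hoeffding's inequality gives $\pi(I)\le\beta$, where $\beta=2n^{-4}$. Define
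\[
\ell(g,y,a)=\Pr[\text{alarm}]-\E[\pi(\bI)]+2n\beta\,\|y-a\|_2^2,\qquad\ell(g,y,\bot)=n^2\beta .
\]
These losses lie in $[-\beta,1+2n^2\beta]$.

\emph{The optimal action.} Let the outcomes be drawn from $\Ber(v)$. The $\bxi_j$ are then independent, with $s_j=\Pr[\bxi_j\ne0]\ge1/n$ and $\E[\bxi_j]=(1-1/n)(v_j-a_j)$. Given $\bI$, the nonzero entries are independent signs with means $\mu_j=\E[\bxi_j]/s_j$. The alarm is symmetric under negation, so Lemma~\ref{lem:sym} gives
\[
\Pr[\text{alarm}]-\E[\pi(\bI)]\ge-\beta\,\E\Big[\sum_{j\in\bI}\mu_j^2\Big]=-\beta\sum_j\frac{\E[\bxi_j]^2}{s_j}\ge-n\beta\,\|v-a\|_2^2 .
\]
When $a=v$ the signs are uniform and the left side is zero. Therefore
\[
\ell(g,v,a)\ge\ell(g,v,v)+n\beta\,\|v-a\|_2^2,\qquad\ell(g,v,v)=2n\beta\sum_jv_j(1-v_j)<n^2\beta .
\]
So the unique optimal action is the truthful report $a=v$.

\emph{The regret.} Under the real distribution with $a=\bV$, the variables $\mathbf{z}_j=w(\bG_j,\bV_j)\bxi_j$ are independent and identically distributed. Their mean is $(1-1/n)\gamma\ge\gamma/2$. Independent samples from $\Ber(v+b)$ and $\Ber(v)$ differ with probability $2v(1-v)+b(1-2v)\le2(v(1-v)+|b|)$. Hence $\E[\mathbf{z}_j^2]\le1/n+2\gamma\le3\gamma$. By the inequalities of Chebyshev and Markov,
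\[
\Pr\Big[\sum_j\mathbf{z}_j\le\frac{n\gamma}4\Big]\le\frac{48}{n\gamma},\qquad
\Pr\Big[8\ln n\sum_j\mathbf{z}_j^2\ge\Big(\frac{n\gamma}4\Big)^2\Big]\le\frac{384\ln n}{n\gamma}.
\]
Outside these two events the alarm occurs. The regret to $\bot$ is at least $\Pr[\text{alarm}]-2n^2\beta$, and it is at most $(1+3n^2\beta)\,\Omni_n(p)\le\Omni_n(p)+3n^2\beta$. Thus
\[
\Omni_n(p)\ge1-\frac{48+384\ln n}{n\gamma}-\frac{10}{n^2}\ge1-\frac{500\ln n}{n\gamma}.\qedhere
\]
\end{proof}

\paragraph{Instances with uninformative groups.}
In the examples of this section and of Section~\ref{sec:rates}, we specify only the joint law of $(p(\x),\y)$. The class $\mC$ can be any class in which each $c(\x)$ is independent of that pair. For instance, let $\x$ be uniform on $[0,1)^2$, let the prediction and the label be functions of the sum of the coordinates modulo $1$, and let each $c\in\mC$ depend on one coordinate. This is an analogue of the parity example in \cite{source}.

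To bound the regret in such an instance, we condition on $\bG=g$, which does not change the law of $(\bV,\bY)$, and we drop $g$ from the notation. For an action $t$ and a distribution $Q$ on $\zo^n$, define
\begin{equation}\label{eq:value}
f_t(y)=\ell(g,y,h(g))-\ell(g,y,t)\in[-1,1],\qquad\Phi(Q)=\sup_{t\in\mA}\E_Q[f_t].
\end{equation}
The function $\Phi$ is convex. It takes values in $[0,1]$, because $f_{h(g)}=0$. At $Q=\Ber(v)$ the supremum is attained by $k(v)$. The conditional regret is $-\E[f_{k(\bV)}(\bY)]$.

The next example hides about $\log n$ badly miscalibrated individuals in a calibrated batch.

\begin{lemma}\label{lem:log}
Let $\mu=\ln n/(12n)$. With probability $\mu$, let $p(\x)=1/4$ and $\y=0$. Otherwise let $\y$ be uniform, and let an independent fair coin decide whether $p(\x)=1/2$ or $p(\x)=\y$. Then $\HCE(p)=\mu/7$ and $\Omni_n(p)\le n^{-1/4}$.
\end{lemma}

\begin{proof}
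The bias is $-1/4$ at the prediction $1/4$ and zero elsewhere, which gives the value of $\HCE(p)$.

Fix $\bV=v$, let $F=\{j:v_j=1/4\}$, and let $m=|F|$. For a distribution $\pi$ on $\zo^F$, let $Q_\pi$ be the product of $\pi$ with the distributions $\Ber(v_j)$ for $j\notin F$. We write $Q_u$ when $\pi$ is the point mass at $u$. Let $\pi_1=\Ber(1/4)^F$ and $\pi_2=\Ber(1/2)^F$. The believed law of the outcomes is $Q_{\pi_1}$, and their real conditional law is $Q_0$. The function
\[
J(\pi)=\sum_u\pi(u)\Phi(Q_u)-\Phi(Q_\pi)
\]
is concave and nonnegative.

Let $T(u)=\E_{Q_u}[f_{k(v)}]\le\Phi(Q_u)$, so that the regret given $v$ is $-T(0)$. Then
\[
J(\pi_1)=\sum_u\pi_1(u)\big(\Phi(Q_u)-T(u)\big)\ge(3/4)^m\big(\Phi(Q_0)-T(0)\big)\ge-(3/4)^m\,T(0).
\]
Since $\pi_2\ge(2/3)^m\pi_1$ pointwise, concavity and nonnegativity give $J(\pi_2)\ge(2/3)^mJ(\pi_1)$. Hence $-T(0)\le2^mJ(\pi_2)$.

Now average over $\bV$ conditioned on $|F|=m$. The average of $J(\pi_2)$ is $\E[\Phi(\Ber(\bV'))]-\E[\Phi(\Ber(\bV''))]$, where $\bV'$ replaces the entries in $F$ by uniform bits and $\bV''$ replaces them by $1/2$. Each of these two vectors is uniform among the vectors in $\{0,1/2,1\}^n$ with the same number of entries $1/2$. These numbers are distributed as $\mathbf{N}$ and $\mathbf{N}+m$, where $\mathbf{N}\sim\Bin(n-m,1/2)$. By unimodality, the total variation distance between $\mathbf{N}$ and $\mathbf{N}+1$ is $\max_j\Pr[\mathbf{N}=j]\le(n-m+1)^{-1/2}$. So the average of $J(\pi_2)$ is at most
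\[
\frac{m}{\sqrt{n-m+1}}\le\frac{m^{3/2}}{\sqrt n}\le\frac{2^m}{\sqrt n}.
\]
Finally $|F|\sim\Bin(n,\mu)$, so the regret is at most $\E[4^{|F|}]/\sqrt n\le e^{3\mu n}/\sqrt n=n^{-1/4}$.
\end{proof}

\section{Omniprediction and Loss OI}\label{sec:oi}

In this section we prove Theorem~\ref{thm:oi}. The main tool converts any quantity that the decision maker can be made to report, and that she gets wrong on average, into regret close to $1$.

\begin{definition}\label{def:test}
A \emph{scored test} on $n$ individuals consists of a function $c\in\mC$, a set of reports, a score $\sigma(g,y,a)\in[0,1]$, a residual $r(g,y,a)\in[-1,1]$, and a truthful report $a^*=a^*(g,v)$, such that for all $g$, all $v\in[0,1]^n$ and all reports $a$,
\[
r(g,v,a^*)=0\qquad\text{and}\qquad\sigma(g,v,a)\ge\sigma(g,v,a^*)+r(g,v,a)^2 .
\]
Its \emph{gap} is $|\E[r(\bG,\bY,a^*(\bG,\bV))]|$. For $\lambda>0$, its \emph{complex score} is
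\[
z_\lambda(g,y,a)=1-\lambda^2\sigma(g,y,a)+\iu\lambda\,r(g,y,a).
\]
\end{definition}

Given a scored test, split $mn$ individuals into $m$ blocks of size $n$, and ask for one report per block. The \emph{product payoff} is $\re\prod_{s=1}^mz_\lambda(g^s,y^s,a^s)$, where superscripts index the blocks.

\begin{lemma}\label{lem:proper}
If $\lambda^2\le1/2$, then the product payoff lies in $[-1,1]$. Its believed value at $(v^1,\dots,v^m)$ is maximized by the truthful reports, and the maximum is $\prod_s\big(1-\lambda^2\sigma(g^s,v^s,a^*(g^s,v^s))\big)$.
\end{lemma}

\begin{proof}
Consider one block, and let $\rho=1-\lambda^2\sigma(g,v,a)$ and $\rho_*=1-\lambda^2\sigma(g,v,a^*)$. Then $1/2\le\rho\le\rho_*\le1$, so $\rho_*^2-\rho^2\ge\rho_*-\rho\ge\lambda^2r(g,v,a)^2$. In other words,
\[
|z_\lambda(g,v,a)|\le\rho_*=z_\lambda(g,v,a^*)\le1 .
\]
Taking $v\in\zo^n$ bounds the payoff. Under the belief the blocks are independent, so the believed payoff is $\re\prod_sz_\lambda(g^s,v^s,a^s)$. This is at most the product of the moduli, and the remaining claims follow.
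\end{proof}

\begin{lemma}\label{lem:phase}
If some scored test on $n$ individuals has gap $\delta$, then $\Omni_{mn}(p)\ge1-16/(m\delta^2)$ for every $m\ge1$.
\end{lemma}

\begin{proof}
We may assume $m\delta^2>16$, and hence $m>16$. Let $\lambda_0=4/(m\delta)$, so that $\lambda_0^2<1/m<1/2$. For $\lambda\le\lambda_0$, the real expectation of the complex score of a truthful report is
\[
Z_\lambda=1-\lambda^2\bar\sigma\pm\iu\lambda\delta
\]
for some $\bar\sigma\in[0,1]$. We have $|\arg Z_{\lambda_0}|\ge\arctan(4/m)\ge\pi/m$, because $\arctan x\ge\pi x/4$ on $[0,1]$. By continuity, some $\lambda\in(0,\lambda_0]$ has $|\arg Z_\lambda|=\pi/m$.

Use the product payoff with this $\lambda$, and add an outside option with payoff $(1-\lambda^2)^m$. By Lemma~\ref{lem:proper}, truthful reporting is always optimal. The blocks are independent and identically distributed, so its real expected payoff is
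\[
\re Z_\lambda^m=-|Z_\lambda|^m\le-(1-\lambda^2)^m .
\]
The regret is thus at least $2(1-\lambda^2)^m$, and the payoffs lie in an interval of length $2$. Hence $\Omni_{mn}(p)\ge(1-\lambda^2)^m\ge1-m\lambda_0^2$.
\end{proof}

To apply the lemma to loss OI, we ask the decision maker for an action together with an estimate of her own loss.

\begin{proof}[Proof of Theorem~\ref{thm:oi}]
The first inequality is \eqref{eq:oi-omni}. For the second, take an $n$-fold problem with loss $\ell$ and optimal action function $k$. A report is a pair $(t,u)\in\mA\times[0,1]$. Define
\[
\sigma(g,y,(t,u))=\frac{u^2}{2}+(1-u)\,\ell(g,y,t),\qquad r(g,y,(t,u))=\frac{\ell(g,y,t)-u}{\sqrt2}.
\]
Then $\sigma\in[0,1]$ and $|r|\le1$. The truthful report is $t=k(g,v)$ and $u=\ell(g,v,k(g,v))$. Writing $L=\ell(g,v,t)$, we have
\[
\sigma(g,v,(t,u))=\frac{(L-u)^2}{2}+L-\frac{L^2}{2}=r(g,v,(t,u))^2+L-\frac{L^2}2 .
\]
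The function $L-L^2/2$ is increasing on $[0,1]$, and the truthful report minimizes $L$ and has believed residual zero. So this is a scored test. Its gap is
\[
\frac1{\sqrt2}\,\Big|\E[\ell(\bG,\bY,k(\bG,\bV))]-\E[\ell(\bG,\bY_p,k(\bG,\bV))]\Big| .
\]

Apply the same construction to the problem that has only one action, with loss $\ell(g,y,h(g))$. This gives a scored test whose gap is the same expression with $h(\bG)$ in place of $k(\bG,\bV)$. (Up to the factor $\sqrt2$, the two gaps are the decision OI and hypothesis OI errors of \cite{lossOI}.) If the regret and the simulated regret of the original problem differ by $\eta$, then one of the two gaps is at least $\eta/(2\sqrt2)$. Lemma~\ref{lem:phase} gives $\Omni_{mn}(p)\ge1-128/(m\eta^2)$. Taking the supremum over problems completes the proof.
\end{proof}

\begin{remark}
Nothing in this section so far depends on the labels being binary. Theorem~\ref{thm:oi} holds, with the same proof and constants, for every finite label set. The reduction is also efficient: the new loss is computed from $m$ evaluations of the old one and $O(m)$ arithmetic operations.
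\end{remark}

A second scored test gives multicalibration directly. Fix $c\in\mC$. The \emph{calibration test} on one individual has reports $a\in[0,1]$ and
\[
\sigma(g,y,a)=(y-a)^2,\qquad r(g,y,a)=\operatorname{sign}(b(g,a))\,(y-a),\qquad a^*(g,v)=v .
\]
It satisfies Definition~\ref{def:test} because $\sigma(g,v,a)=v(1-v)+(v-a)^2$, and its gap is $\E|\bb|$.

\begin{corollary}\label{cor:mce}
For every $n\ge1$, we have $\Omni_n(p)\ge1-16/(n\cdot\MCE(p)^2)$.
\end{corollary}

\section{Batch Size and Calibration Error}\label{sec:rates}

In this section we prove Theorem~\ref{thm:rates}. Corollary~\ref{cor:mce} handles calibration errors above $n^{-1/2}$. Below that scale we keep the product payoff and vary the outside option. A generous outside option is declined only on rare batches, and then only by a small margin, so a slight overestimate is enough to cause regret.

\begin{lemma}\label{lem:upper}
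Fix $c\in\mC$ and let $\delta=\E|\bb|$. If $100/n\le\delta\le\sqrt{32/n}$, then
\[
\Omni_n(p)\ge10^{-8}\,n\delta^2\exp\Big(-\frac{16}{n^3\delta^4}\Big).
\]
\end{lemma}

\begin{proof}
Let $\eps=\Omni_n(p)$. Since $\delta\le1$, we have $n\ge100$. Set
\[
\lambda^2=\frac1{1000n},\qquad\omega=(n\lambda\delta)^2=\frac{n\delta^2}{1000}\le0.032,\qquad\tau=\frac{24}{\omega}.
\]
Note that $\tau>1$ and $\tau\lambda^2=24/(n\delta)^2\le1$.

Use the product payoff of the calibration test, with $n$ blocks of size one. Let $\bb_j=b(\bG_j,\bV_j)$ and $\mathbf{q}_j=1-\lambda^2\bV_j(1-\bV_j)$. Given $(\bG,\bV)$, the believed payoff $\bB$ and the real expected payoff $\bT$ of truthful reporting are
\[
\bB=\prod_j\mathbf{q}_j\in[1/2,1],\qquad\bT=\bB\cdot\re\prod_j(1+\bzeta_j),\qquad\text{where }\ \bzeta_j=\frac{\iu\lambda|\bb_j|-\lambda^2(1-2\bV_j)\bb_j}{\mathbf{q}_j}.
\]
Here we used that $(y-v)^2$ has mean $v(1-v)+(1-2v)b$ under $\Ber(v+b)$. Observe that
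\begin{equation}\label{eq:zeta}
|\re\bzeta_j|\le\lambda\im\bzeta_j\qquad\text{and}\qquad\lambda|\bb_j|\le\im\bzeta_j\le|\bzeta_j|\le1.5\,\lambda|\bb_j| .
\end{equation}
Let $\bH=1-\bT/\bB$ be the relative overestimate.

\emph{Averaging over the outside option.} Add an outside option with payoff $\theta\in(0,1)$. By Lemma~\ref{lem:proper}, it is optimal to report truthfully if $\bB>\theta$ and to opt out otherwise. The regret to the outside option is $R(\theta)=\E[(\theta-\bT)\ind{\bB>\theta}]$, so $R(\theta)\le2\eps$. Also
\[
R(\theta)\le\E\big[\bB\,|\bH|\,\ind{\bB>\theta}\big]\le\theta^{-2(\tau-1)}K,\qquad\text{where }K=\E[\bB^{2\tau-1}|\bH|]\le2\E[\bB^{2\tau}|\bH|].
\]
Integrate $R$ against the density $(\tau-1)\theta^{\tau-2}$. Using Fubini's theorem for the equality and the substitution $s=\theta^{\tau-1}$ for the inequality,
\begin{equation}\label{eq:avg}
\E\Big[\bB^\tau\Big(\bH-\frac1\tau\Big)\Big]=\int_0^1R(\theta)(\tau-1)\theta^{\tau-2}\,d\theta\le\int_0^\infty\min\{2\eps,K/s^2\}\,ds=2\sqrt{2\eps K}.
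\end{equation}

\emph{The tilted distributions.} For $\nu\in\{\tau,2\tau\}$, let $\E_\nu$ denote expectation after reweighting by $\bB^\nu/\E[\bB^\nu]$. The individuals remain independent and identically distributed. Since $\mathbf{q}_j^\nu\in[1-\nu\lambda^2/4,1]\subseteq[1/2,1]$, the density of each individual changes by a factor in $[1/2,2]$. By \eqref{eq:zeta},
\[
\sqrt\omega/2\le n\E_\nu[\im\bzeta_1]\le n\E_\nu|\bzeta_1|\le3\sqrt\omega\le0.54 .
\]

Let $\zeta=\E_\tau[\bzeta_1]$ and $x=n\im\zeta$, so that $\E_\tau[\bH]=1-\re(1+\zeta)^n$. We expand by the binomial theorem. The real part of the linear term is at most $\lambda x\le0.02x^2$, since $\lambda=\sqrt\omega/(n\delta)\le2x/100$. The real part of the quadratic term is at most $-\frac12(1-\frac1n)(1-\lambda^2)x^2\le-0.49x^2$. As $n|\zeta|\le1.001x$, the higher terms total at most $0.22(1.001x)^3\le0.12x^2$ in absolute value. Therefore $\E_\tau[\bH]\ge x^2/3\ge\omega/12$, and
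\begin{equation}\label{eq:first}
\E_\tau[\bH]-1/\tau\ge\omega/24 .
\end{equation}

Expanding the product in $\bH$ gives $|\bH|\le\sum_j|\re\bzeta_j|+\prod_j(1+|\bzeta_j|)-1-\sum_j|\bzeta_j|$. Since $e^u-1-u\le u^2$ on $[0,1]$,
\begin{equation}\label{eq:second}
\E_{2\tau}|\bH|\le3\lambda\sqrt\omega+9\omega\le10\,\omega .
\end{equation}
Finally, $\mathbf{q}_1^\tau$ has mean at least $3/4$ and variance at most $(\tau\lambda^2/8)^2$. Hence
\begin{equation}\label{eq:third}
\frac{\E[\bB^{2\tau}]}{\E[\bB^\tau]^2}\le\Big(1+\frac{(\tau\lambda^2)^2}{36}\Big)^n\le\exp\Big(\frac{16}{n^3\delta^4}\Big).
\end{equation}

Squaring \eqref{eq:avg} and substituting \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} gives $(\omega/24)^2\le160\,\eps\,\omega\exp(16/(n^3\delta^4))$. The lemma follows because $24^2\cdot160\cdot1000<10^8$.
\end{proof}

\paragraph{The matching examples.}
For $\eta\in[0,1]$, consider the instance with uninformative groups in which
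\[
(p(\x),\y)=(0,0),\ \ (1,1),\ \ (\tfrac12,0),\ \ (\tfrac12,1)\qquad\text{with probabilities}\qquad\frac14,\ \ \frac14,\ \ \frac{1+\eta}4,\ \ \frac{1-\eta}4 .
\]
Call this predictor $p_\eta$. It reveals the label half of the time and is slightly biased otherwise, with $\EAE(p_\eta)=\eta/4$. The idea of the analysis is that any bet on the hidden labels is also available to a decision maker who happens to see a few more of them. Her gains pay for the losses caused by the bias.

\begin{lemma}\label{lem:lower}
The predictor $p_\eta$ has the following properties.
\begin{enumerate}
\item If $n\eta^2\le1$, then $\Omni_n(p_\eta)\le2n\eta^2$.
\item For every $\alpha>1/2$ there is $\kappa>0$ such that, for all large $n$, the choice $\eta=\kappa\,n^{-3/4}(\ln n)^{-1/4}$ gives $\Omni_n(p_\eta)\le n^{-\alpha}$.
\item If $\eta\le1/(3n)$, then $\Omni_n(p_\eta)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
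We use the notation of \eqref{eq:value}. Let $\chi_j(y)=1-2y_j$ and $\chi_U=\prod_{j\in U}\chi_j$. For $S\subseteq[n]$, let $v(S,y)$ equal $1/2$ on $S$ and $y$ elsewhere, and put
\[
F_S(y)=f_{k(v(S,y))}(y)\in[-1,1],\qquad\Phi_S(y)=\Phi(\Ber(v(S,y)))\in[0,1].
\]
Throughout the proof, expectations are over a uniform point of $\zo^n$ and any independent random sets that appear. Let $\bS$ be a uniform subset of $[n]$. The regret is $-P(\eta)$, where $P$ is the polynomial
\[
P(s)=\E\Big[F_\bS\prod_{j\in\bS}(1+s\chi_j)\Big]=2^{-n}\sum_{U\subseteq S\subseteq[n]}s^{|U|}\E[F_S\chi_U].
\]
Let $P_d$ be the part of $P$ of degree at most $d$.

Let $U\subseteq S$, and condition on the coordinates outside $S\setminus U$. This fixes the action taken in $F_S$, and the conditional law of the point is $\Ber(v(S\setminus U,y))$. So the conditional mean of $F_S$ is at most $\Phi_{S\setminus U}$, with equality when $U=\emptyset$. Hence, for every $\psi\ge0$ that depends only on the coordinates in $U$,
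\begin{equation}\label{eq:ic}
\E[\psi F_S]\le\E[\psi\,\Phi_{S\setminus U}],\qquad\text{and}\qquad\E[F_S]=\E[\Phi_S].
\end{equation}
In particular $P(0)=\E[\Phi_\bS]\ge0$. Taking $\psi=1-\chi_U$ gives $\E[F_S\chi_U]\ge\E[\Phi_S]-\E[(1-\chi_U)\Phi_{S\setminus U}]$. We sum this over $S$ and $U$, renaming $S\setminus U$ as $S$ in the last term, to get
\begin{equation}\label{eq:dual}
P_d(\eta)\ge\E[\Phi_\bS W_{\bS}],\qquad\text{where }\ W_S=\sum_{\substack{U\subseteq S\\|U|\le d}}\eta^{|U|}-\sum_{\substack{U\cap S=\emptyset\\|U|\le d}}\eta^{|U|}(1-\chi_U).
\end{equation}

\emph{Part 3.} Take $d=n$. Then $W_S\ge1-2((1+\eta)^n-1)\ge3-2e^{1/3}>0$, so $P(\eta)\ge0$.

\emph{Part 1.} Take $d=1$. Then $W_\bS-1$ is $\eta$ times a sum of $n$ independent variables, each equal to $1$, $0$ or $-2$ with probabilities $1/2$, $1/4$ and $1/4$. These have mean $0$ and variance $3/2$. For $\phi\in[0,1]$ and real $W$ we have $\phi W\ge-(W-1)^2/4$. So \eqref{eq:dual} gives $P_1(\eta)\ge-\frac38n\eta^2$. By Cauchy--Schwarz and the orthonormality of the $\chi_U$,
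\[
|P(\eta)-P_1(\eta)|\le\Big(\sum_{d\ge2}\binom nd\eta^{2d}\Big)^{1/2}\le n\eta^2 .
\]
Hence $P(\eta)\ge-2n\eta^2$.

\emph{Part 2.} We bound $P$ on a segment of the imaginary axis and then extrapolate. Let
\[
\beta=\alpha+1,\qquad\rho=(2\beta n\ln n)^{-1/2},\qquad s_0=\sqrt{\rho/n},
\]
and let $n$ be large in terms of $\alpha$. Form $\bU\subseteq\bS$ by keeping each element independently with probability $\rho$, and let $\bR=\bS\setminus\bU$.

The set $\bR$ contains each index independently with probability $(1-\rho)/2$. Its likelihood ratio to a uniform set is $(1-\rho)^{|\bR|}(1+\rho)^{n-|\bR|}\le\exp(\rho(n-2|\bR|))$. By Hoeffding's inequality, $n-2|\bR|\le\rho n+1/\rho$ except with probability $n^{-\beta}$, and in that case the ratio is at most $e^2$. So
\begin{equation}\label{eq:shift}
\E[\Phi_\bR]\le e^2P(0)+n^{-\beta}.
\end{equation}

Let $\psi$ depend only on $\bU$ and on the coordinates in $\bU$. If $\psi$ takes values in $[-1,1]$, then \eqref{eq:ic} applied to $1+\psi$ gives $\E[\psi F_\bS]\le2\E[\Phi_\bR]-P(0)\le2\E[\Phi_\bR]$. If $\psi$ is complex and bounded, we multiply it by a suitable constant and take real parts to obtain
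\begin{equation}\label{eq:bounded}
|\E[\psi F_\bS]|\le2\,\|\psi\|_\infty\E[\Phi_\bR].
\end{equation}

For real $s$ with $|s|\le s_0$, take $\psi=\prod_{j\in\bU}(1+\iu s\chi_j/\rho)$. Its average over $\bU$ given $\bS$ is $\prod_{j\in\bS}(1+\iu s\chi_j)$, so $P(\iu s)=\E[\psi F_\bS]$. Moreover $|\psi|=(1+s^2/\rho^2)^{|\bU|/2}\le\exp(|\bU|/(2\rho n))$. This is at most $e$ when $|\bU|\le2\rho n$, and at most $\exp(|\bU|-\rho n)$ otherwise. Since $|\bU|\sim\Bin(n,\rho/2)$, the second case contributes at most $\exp((e-1)\rho n/2-\rho n)\le n^{-\beta}$. Applying \eqref{eq:bounded} to $\psi\cdot\ind{|\bU|\le2\rho n}$ and using \eqref{eq:shift},
\[
|P(\iu s)|\le41P(0)+7n^{-\beta}\qquad\text{for all real }|s|\le s_0 .
\]

By Cauchy--Schwarz, the coefficient of $s^d$ in $P$ has absolute value at most $n^{d/2}$. On the complex disc of radius $s_0$, that term is therefore at most $\rho^{d/2}\le n^{-d/4}$. With $D=\lceil4\beta\rceil$, we get $|P-P_D|\le n^{-\beta}$ on the disc. All norms on the space of complex polynomials of degree at most $D$ are equivalent. So there is $\theta\in(0,1]$, depending only on $D$, such that every polynomial $Q$ in this space satisfies
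\[
|Q(\theta)-Q(0)|\le\frac1{41}\max_{s\in[-1,1]}|Q(\iu s)| .
\]
Apply this to $Q(s)=P_D(s_0s)$ and put $\eta=\theta s_0$. Then
\[
P(\eta)\ge P_D(\eta)-n^{-\beta}\ge P(0)-\frac{41P(0)+8n^{-\beta}}{41}-n^{-\beta}\ge-2n^{-\beta}\ge-n^{-\alpha}.
\]
This is the claim, with $\kappa=\theta(2\beta)^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The lower bounds follow from Lemma~\ref{lem:lower} and $\MCE(p_\eta)\ge\EAE(p_\eta)=\eta/4$. In part 1 we take $\eta=\sqrt{\eps/(2n)}$, and in part 3 we take $\eta=1/(3n)$.

For the upper bounds, suppose $\Omni_n(p)\le\eps\le1/2$. Fix $c\in\mC$ and let $\delta=\E|\bb|$. Corollary~\ref{cor:mce} gives $n\delta^2\le32$. If $\delta<100/n$, all three bounds hold. Otherwise Lemma~\ref{lem:upper} applies, and with $X=n^3\delta^4$ it reads
\[
\sqrt X\,e^{-16/X}\le10^8\,\eps\sqrt n .
\]
This is impossible for $\eps=0$, which proves part 3. In part 1, either $X\le1$ and $\delta\le n^{-3/4}\le\sqrt{\eps/n}$, or $X>1$ and $n\delta^2\le10^8e^{16}\eps$. In part 2, we use $\sqrt X\ge e^{-1/X}$ to get $17/X\ge(\alpha-1/2)\ln n-\ln10^8$. So $X=O_\alpha(1/\log n)$, as required.
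\end{proof}

\section{Blind Losses and Calibration}\label{sec:blind}

So far the loss has been allowed to see the group labels. We now show that this is necessary for a multigroup conclusion, and that calibration is required even without it.

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $\mC_0$ consist of one constant function. Every decision problem for $\mC_0$ gives a blind problem for $\mC$ with a constant benchmark and the same regret. The multicalibration error for $\mC_0$ is $\ECE(p)$. So $\Blind_n(p)\le\eps$ implies $\ECE(p)\le\Delta_n(\eps)$.

For the converse, fix $c\in\mC$ with finite range $\Gamma$. Let $M$ range over randomized maps from $[0,1]$ to $\Gamma$. The laws of $(M(p(\x)),\y)$ form a convex set in finite dimension. The total variation distance between such a law and that of $(c(\x),\y)$ is
\[
\max_{\ell:\zo\times\Gamma\to[0,1]}\E\big[\ell(\y,M(p(\x)))-\ell(\y,c(\x))\big].
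\]
For each $\ell$, choosing $M$ to be an optimal action function makes the expectation at most $\Blind_1(p)$. By the minimax theorem, for every $\eta>0$ some single $M$ achieves distance at most $\Blind_1(p)+\eta$.

Now take a blind $n$-fold problem for $c$. Let $\bG'$ be obtained by applying $M$ independently to each entry of $\bV$. Replacing the benchmark action $h(\bG)$ by $h(\bG')$ changes the regret by at most $n(\Blind_1(p)+\eta)$. The action $h(\bG')$ is a randomized function of $\bV$, so the simulated regret to it is at most zero. The laws of $(\bV,\bY)$ and $(\bV,\bY_p)$ are within total variation distance $n\cdot\ECE(p)$, so the real regret to it is at most $2n\cdot\ECE(p)$. Letting $\eta\to0$ gives $\Blind_n(p)\le n\cdot\Blind_1(p)+2n\cdot\ECE(p)$.

For the last claim, let $\y$ be uniform. Let $\x$ consist of two bits, each of which independently equals $\y$ with probability $3/4$, and let $\mC=\{c_1,c_2\}$ be the two coordinate functions. The predictor $p(\x)=\E[\y\mid c_1(\x)]=1/4+c_1(\x)/2$ is calibrated. Acting on it is optimal among all rules based on $c_1(\x)$. The pairs $(c_1(\x),\y)$ and $(c_2(\x),\y)$ have the same law, so $\Blind_1(p)=0$, and hence $\Blind_n(p)=0$ for every $n$. However, $\E[c_2(\x)(\y-p(\x))]=3/8-9/32=3/32$.
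\end{proof}

In particular, $\Blind_n(p)=0$ for all $n$ if and only if $p$ is a calibrated, perfect omnipredictor in the standard sense.

\begin{remark}
Blind losses do force multicalibration if decision makers may serve subpopulations. Suppose that $\Blind_n(p)\le\eps$ under the distribution $\mD$ conditioned on $\x\in S$, for each group $S$ in a collection. By Theorem~\ref{thm:blind}, the calibration error of $p$ within each of these groups is at most $\Delta_n(\eps)$.
\end{remark}

\paragraph{AI usage.} This manuscript, including its proofs, was produced by an AI model.

\begin{thebibliography}{HKRR18}

\bibitem[Bla53]{Bla53}
D.~Blackwell.
\newblock Equivalent comparisons of experiments.
\newblock {\em Annals of Mathematical Statistics}, 24(2), 1953.

\bibitem[CGK$^+$26]{source}
S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala.
\newblock Multigroup fairness and omniprediction: Separations and equivalences.
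\newblock arXiv:2610.07374, 2026.

\bibitem[CM88]{CM88}
J.~Cr\'emer and R.~P. McLean.
\newblock Full extraction of the surplus in Bayesian and dominant strategy auctions.
\newblock {\em Econometrica}, 56(6), 1988.

\bibitem[DHI$^+$25]{DHIPT25}
C.~Dwork, C.~Hays, N.~Immorlica, J.~C. Perdomo, and P.~Tankala.
\newblock From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs.
\newblock In {\em COLT}, 2025.

\bibitem[DKR$^+$21]{OI}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona.
\newblock Outcome indistinguishability.
\newblock In {\em STOC}, 2021.

\bibitem[FV97]{FV97}
D.~P. Foster and R.~V. Vohra.
\newblock Calibrated learning and correlated equilibrium.
\newblock {\em Games and Economic Behavior}, 21, 1997.

\bibitem[GHK$^+$23]{lossOI}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
\newblock Loss minimization through the lens of outcome indistinguishability.
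\newblock In {\em ITCS}, 2023.

\bibitem[GKR$^+$22]{omni}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
\newblock Omnipredictors.
\newblock In {\em ITCS}, 2022.

\bibitem[GKR23]{swap}
P.~Gopalan, M.~P. Kim, and O.~Reingold.
\newblock Swap agnostic learning, or characterizing omniprediction via multicalibration.
\newblock In {\em NeurIPS}, 2023.

\bibitem[GT25]{GT25}
I.~Gibbs and R.~J. Tibshirani.
\newblock Sample-efficient omniprediction for proper losses.
\newblock arXiv:2510.12769, 2025.

\bibitem[HHW25]{HHW25}
J.~Hartline, L.~Hu, and Y.~Wu.
\newblock A perfectly truthful calibration measure.
\newblock arXiv preprint, 2025.

\bibitem[HKRR18]{hkrr}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
\newblock Multicalibration: Calibration for the (computationally-identifiable) masses.
\newblock In {\em ICML}, 2018.

\bibitem[HLRY23]{HLRY23}
L.~Hu, I.~Livni~Navon, O.~Reingold, and C.~Yang.
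\newblock Omnipredictors for constrained optimization.
\newblock In {\em ICML}, 2023.

\bibitem[HQYZ24]{HQYZ24}
N.~Haghtalab, M.~Qiao, K.~Yang, and E.~Zhao.
\newblock Truthfulness of calibration measures.
\newblock In {\em NeurIPS}, 2024.

\bibitem[HTY26]{HTY26}
L.~Hu, K.~Tian, and C.~Yang.
\newblock Simultaneous Blackwell approachability and applications to multiclass omniprediction.
\newblock arXiv:2602.17577, 2026.

\bibitem[KLST23]{KLST23}
R.~Kleinberg, R.~Paes~Leme, J.~Schneider, and Y.~Teng.
\newblock U-calibration: Forecasting for an unknown agent.
\newblock In {\em COLT}, 2023.

\bibitem[LC64]{LeCam64}
L.~Le~Cam.
\newblock Sufficiency and approximate sufficiency.
\newblock {\em Annals of Mathematical Statistics}, 35(4), 1964.

\bibitem[Lin03]{Lin03}
Y.~Lindell.
\newblock General composition and universal composability in secure multi-party computation.
\newblock In {\em FOCS}, 2003.

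\bibitem[MPV25]{MPV25}
C.~Marcussen, A.~Putterman, and S.~Vadhan.
\newblock Characterizing the distinguishability of product distributions through multicalibration.
\newblock In {\em CCC}, 2025.

\bibitem[MS97]{MS97}
S.~Morris and H.~S. Shin.
\newblock The rationality and efficacy of decisions under uncertainty and the value of an experiment.
\newblock {\em Economic Theory}, 9, 1997.

\bibitem[OKK25]{OKK25}
P.~Okoroafor, R.~Kleinberg, and M.~P. Kim.
\newblock Near-optimal algorithms for omniprediction.
\newblock arXiv:2501.17205, 2025.

\bibitem[ROK26]{ROK26}
J.~Rivkin, P.~Okoroafor, and M.~P. Kim.
\newblock The sample complexity of multi-class omniprediction.
\newblock arXiv:2612.32399, 2026.

\end{thebibliography}

\end{document}
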